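# The Exchange Rate of Exploration: Noise Candidates Versus Euler Steps on High-Dimensional Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Explorative Modeling trains a flow model on the best of $K$ noise draws, and experiments suggest that these candidates can replace sampling steps. We determine the rate of this exchange for identity-covariance Gaussian mixtures that have bounded means in a fixed number of coordinates and $d$ further Gaussian coordinates. We study the Euler (DDIM) sampler run with exact, pointwise optimal minimizers of the population loss.

For every $K\ge2$ and every time grid, fewer than $c\sqrt{d/\log K}$ steps leave the output far from the data. This is sharp. If $K\to\infty$ and $\log K=o(d^{1/3})$, the least number of steps that reaches any fixed Wasserstein accuracy above an explicit floor ($\approx0.13$) is asymptotic to an explicit constant ($\approx1.24$) times $\sqrt{d/\log K}$. Without exploration it is of order $\sqrt d$. In this range we also identify the optimal model. At a fixed interior time and a typical input, it is the ordinary denoiser plus a radial push, up to a vanishing error. The push offsets the contraction of Euler steps and leaves the averaging between modes unchanged.

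> *How many candidates does one sampling step cost?*

## 1 Introduction

Gladstone, Ji and Du [1] propose that search during training and steps during generation are interchangeable. Their image and video models corrupt each datapoint with $K$ noise draws and train on the draw with the lowest loss. They observe that the best number of generation steps falls as $K$ rises. Their theory covers candidates that share an input and a target. It explicitly leaves open both noise search and the way its effects accumulate along a sampler.

A lower bound for noise search faces two obstacles. First, the model selects its own training pairs, so the optimum is no longer the usual conditional mean. Second, a sampler with few steps visits inputs that are exponentially rare during training, where the optimum could conceivably repair all earlier errors. We therefore need to control every global minimizer at every input.

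We do so for the Gaussian mixtures and optimal models of Section 2. Our contributions are:

- **A formula for the optimum.** Near the training distribution, exploration adds an explicit radial field to the ordinary denoiser, with a quantified error (Theorem 1).
- **A lower bound for all $K$ and all grids.** Accurate generation in $T$ Euler steps requires $\log K\ge cd/T^2$ (Theorem 2).
- **A matching construction.** When $1\ll\log K\ll d$, Wasserstein error $o(\sqrt{\log K})$ first becomes possible at $T^2\log K\approx1.55\,d$. The error there can be made bounded if $\log K\ll d^{1/3}$ (Theorem 3).
- **A mechanism for the falling step count.** On the uniform grid, the number of steps that balances the push decreases with $K$ (Theorem 4).

The closest earlier analyses treat one step with many candidates [2, 3], or many steps with one candidate [4]. Appendix A gives a comparison, and Appendix B contains all proofs.

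## 2 Background

### 2.1 Noise Search and the Euler Sampler

Flow matching [5] interpolates data $X$ and standard Gaussian noise $Z$ by $tX+(1-t)Z$. We use the angular coordinates of [6]. Put $\theta=\arctan\frac t{1-t}$, $\alpha=\sin\theta$, $\beta=\cos\theta$, and
$$Y=\alpha X+\beta Z,\qquad U=\beta X-\alpha Z .$$
Here $Y$ is the rescaled interpolant. We have $X=\alpha Y+\beta U$ and $X-Z=(\alpha-\beta)Y+(\alpha+\beta)U$. Predicting the data or the velocity under squared error is therefore equivalent to predicting $U$.

In [1, Appendix C], the candidates share $X$ and $\theta$ and have independent noises $Z_i$. The XM-$K$ loss at angle $\theta\in[0,\pi/2)$ is thus
$$\mathcal L(h)=\mathbb E\min_{i\le K}|U_i-h(Y_i)|^2. \tag{1}$$

Take a grid $0=\theta_0<\dots<\theta_T=\pi/2$ with steps $\delta_j=\theta_{j+1}-\theta_j$. Euler's method in $t$, which coincides with DDIM, becomes
$$y_{j+1}=\cos\delta_j\,y_j+\sin\delta_j\,h(\theta_j,y_j),\qquad y_0\sim\mathcal N(0,I). \tag{2}$$
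We usually omit the argument $\theta$.

### 2.2 Data and Optimal Models

**Data.** Write vectors as $y=(y^\parallel,y^\perp)\in\mathbb R^m\times\mathbb R^d$. Throughout,
$$X=\mu+\mathcal N(0,I_{m+d}),$$
where $\mu$ is independent of the Gaussian and has any law on $\mathbb R^m\times\{0\}$ with $|\mu|\le R$. Positive constants $c,C$ depend only on $m$ and $R$, which stay fixed.

Let $\hat y=(0,y^\perp)/|y^\perp|$, chosen arbitrarily if $y^\perp=0$, and put
$$\xi(y)=|y^\perp|-\sqrt d,\qquad \kappa=\sqrt{2\log K}.$$
The variable $\xi(X)$ satisfies $\mathbb P(|\xi(X)|>x)\le2e^{-cx^2}$ and converges to $\mathcal N(0,1/2)$. We write $\Phi$ for the normal distribution function. The distances TV and $W_2$ are between the laws of $y_T$ and $X$, and $W_2$ is not normalized by dimension.

**No exploration.** For $K=1$ the optimum is $h_1(y)=\beta\,\mathbb E[\mu\mid Y=y]$. The sampler multiplies $y_0^\perp$ by $\prod_j\cos\delta_j\le\cos^T(\pi/2T)$, a known contraction [4]. The best grid has $W_2\asymp\sqrt d/T$.

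**Optimal models.** For $K\ge2$ we minimize (1) over all measurable predictors, allowing fresh randomness in each call. Given a minimizer, define
$$M=\min_{2\le i\le K}|U_i-h(Y_i)|^2,\qquad Q_y(a)=\mathbb E\big[\min(|U_1-a|^2,M)\mid Y_1=y\big].$$
Lemma 1 shows that minimizers exist, that deterministic minimizers are among them, and that $h(y)$ minimizes $Q_y$ for almost every $y$. The loss cannot see null sets, so we take a version for which this holds at every $y$. We call it an *optimal model* and write $h_K$. All theorems hold for every optimal model.

## 3 Approach

### 3.1 Intuition

**The noise picks the winner.** At a fixed interior time, the candidates' losses differ by order $\sqrt d$. Adjusting the predictions can gain only order $\log K$. The winner is thus essentially the candidate with the luckiest noise, by about $\kappa$ standard deviations.

**Winning reveals a radial direction.** Given an input, it is more likely to win when the datapoint lies farther out along $\hat y$, because its competitors then do worse. Regression on winners therefore pushes the prediction outward by order $\kappa$.

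**The pushes add up.** They all point along nearly the same ray and total order $\kappa$. Euler steps lose radius of order $\sqrt d/T$. The two effects balance when $T^2\log K\asymp d$.

### 3.2 What Noise Search Learns

Define the following functions of $\theta$:
$$\sigma=\sqrt{2(1+\beta^2)},\qquad p=\frac{2\alpha\beta^2}{\sigma},\qquad q=\frac{2\beta^3}{\sigma},\qquad \nu^2=1-\frac{p^2}2 .$$
Since $\sigma\ge2\beta$, we have $p\le1/2$, $q\le1$ and $\nu^2\ge7/8$. For a standard normal $B$, set
$$\Psi(u)=\mathbb E\,\Phi(u+\nu B)^{K-1},\qquad\psi=(\log\Psi)',\qquad b_K(\theta,\xi)=q\,\psi(p\xi).$$

**Theorem 1 (Exploration adds a radial field).** *Let $K\ge2$ and $\ell=\kappa+\sqrt{\log d}+|\xi(y)|+|y^\parallel|$. If $\ell\le c\sqrt d$, then*
$$\big|h_K(y)-h_1(y)-b_K(\theta,\xi(y))\,\hat y\big|\le C\ell\,\min\Big\{1,\Big(\frac{\ell}{\alpha\sqrt d}\Big)^{1/2}\Big\}.$$

Suppose $\theta>0$ is fixed, the input is typical and $\log K=o(d^{1/3})$. Then the error tends to zero. Since $\hat y$ is orthogonal to all the mixture means, the model averages the modes just as ordinary flow matching does.

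## 4 Results

**How Many Steps Can Exploration Remove?**

**Theorem 2 (Lower bound).** *Let $K\ge2$ and $T^2\log K\le cd$. On every grid with $T$ steps,*
$$\mathrm{TV}\ge1-4e^{-cd/T^2},\qquad W_2\ge c\sqrt d/T .$$

> **Takeaway:** On these mixtures, polynomially many candidates save at most a factor $O(\sqrt{\log d})$ in Euler steps. Any constant number of steps requires exponentially many candidates.

**Is the Bound Attained?** Define
$$\rho(\theta)=\exp\Big(-\int_\theta^{\pi/2}\frac{pq}{\nu^2}\Big),\qquad A=\int_0^{\pi/2}\frac{q\rho}{\nu^2},\qquad I=\int_0^{\pi/2}\sqrt\rho ,$$
$$T_*=\frac{I^2}{2A}\,\frac{\sqrt d}{\kappa}\approx1.24\sqrt{\frac d{\log K}},\qquad w_*=\frac{1-\rho(0)}{\sqrt2}\approx0.13 .$$
Decimal values come from quadrature and are not used in the proofs.

**Theorem 3 (The exact exchange rate).** *Let $d,K\to\infty$ with $\log K=o(d)$.*

*(a) Fix $\varepsilon>0$. On any grids with $T\le(1-\varepsilon)T_*$, we have $\mathrm{TV}\to1$ and $\liminf W_2/\kappa>0$.*

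*(b) There are grids with $T\le(1+o(1))T_*$ and $W_2=o(\kappa)$.*

*(c) If also $\log K=o(d^{1/3})$, the grids in (b) have $W_2\to w_*$. In this range all grids, of any length, have $\liminf W_2\ge w_*$.*

For comparison, $T_*$ steps without exploration leave an error of at least $c\kappa$.

> **Takeaway:** On these mixtures, and at fixed accuracy above $w_*$, taking $K=\exp(d^{a})$ with $0<a<1/3$ reduces the required steps from order $d^{1/2}$ to order $d^{(1-a)/2}$.

**Why Does the Best Number of Steps Fall with $K$?** Let $J=\frac12\int_0^{\pi/2}\rho(\theta)(1+\sin2\theta)\,d\theta$.

**Theorem 4 (The uniform grid).** *Use the times $t_j=j/T$ and let $d\to\infty$.*

*(a) If $K\to\infty$ and $\log K=o(d)$, then $W_2=o(\kappa)$ if and only if*
$$T\sim\frac JA\frac{\sqrt d}\kappa\approx1.30\sqrt{\frac d{\log K}}.$$

*(b) If $K\ge2$ is fixed and $T/\sqrt d\to u\in(0,\infty)$, then $\xi(y_T)$ converges in law to $x(\pi/2)$, where*
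$$x'=b_K(\theta,x)-\frac{1+\sin2\theta}{2u},\qquad x(0)\sim\mathcal N(0,1/2).$$
*Exactly one value $u_K$ gives this limit the correct mean, zero. These values satisfy $u_2>u_3>\cdots$.*

> **Takeaway:** Here, more exploration pushes harder, so coarser steps are needed to cancel the push.

## 5 Discussion and Future Works

**Reading the step experiments.** In [1], a falling optimal step count is taken as evidence that exploration captures modes that extra steps would otherwise capture. Theorem 4 produces this trend even for a single Gaussian. The trend alone therefore does not establish that explanation.

**A control experiment.** By Theorem 1, adding $b_K\hat y$ to an ordinary model at inference reproduces the trained explorative model, up to the stated error. Comparing exploration with a tuned variance correction such as [7] would test how much of the gain on images has this origin.

**Other data and solvers.** General covariances and higher-order solvers remain open. Our control of rare inputs uses rotational symmetry, and the exchange rate depends on the first-order error of Euler's method.

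## 6 Limitations and Conclusion

**Limitations.** We study population optima, so the results do not address optimization speed or generalization. We treat steps as Euler steps and do not analyze the Jumpy implementation used in [1]. Theorem 2 limits what exploration contributes to this sampler. It is not a hardness result for all algorithms, since a rescaling tailored to these data removes the contraction. Outside $\log K=o(d^{1/3})$, our upper bound gives error $o(\kappa)$, which need not be bounded.

**Conclusion.** On these mixtures, candidates substitute for Euler steps at the rate $\log K\asymp d/T^2$, and no time grid does better. The saving comes from a radial push that cancels discretization error.

## References

[1] A. Gladstone, H. Ji, Y. Du. Explorative Modeling: Unlocking a Third Pretraining Axis and End-to-End Generation. arXiv:2607.27372.

[2] Y. H. Song, K. M. Lee. How Many Candidates Does a One-Step World Model Need? arXiv:2611.11887.

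[3] M. T. Bennett. Why the Third Axis Is Freedom. arXiv:2608.05423.

[4] Y. Li, C. Wang. What One Sample Cannot See: Why Fewer Denoising Steps Can Score Higher on Physics Benchmarks. arXiv:2611.25632.

[5] Y. Lipman et al. Flow Matching for Generative Modeling. ICLR, 2023.

[6] T. Salimans, J. Ho. Progressive Distillation for Fast Sampling of Diffusion Models. ICLR, 2022.

[7] M. Ning et al. Elucidating the Exposure Bias in Diffusion Models. ICLR, 2024.

[8] H. Fan, H. Su, L. Guibas. A Point Set Generation Network for 3D Object Reconstruction from a Single Image. CVPR, 2017.

[9] K. Li, J. Malik. Implicit Maximum Likelihood Estimation. 2018.

[10] Z. Xun, E. Price. Query Lower Bounds for Diffusion Sampling. arXiv:2604.10857.

[11] D. Russo, J. Zou. Controlling Bias in Adaptive Data Analysis Using Information Theory. AISTATS, 2016.

[12] Y. Zhang. Correcting Stochastic Sampling in Coupled Flow Matching. arXiv:2612.40989.

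[13] M. Ledoux. *The Concentration of Measure Phenomenon.* AMS, 2001.

[14] D. Mason, H. Zhou. Quantile Coupling Inequalities and Their Applications. *Probability Surveys* 9, 2012.

## A Related Works

**Best-of-$K$ generation.** The objective predates [1]; see [8, 9]. The exponential cost of a single step follows from Shannon's rate–distortion theory. Song and Lee [2] compute to leading order that a one-step isotropic Gaussian generator has relative spread about $\sqrt{2\log K/d}$. Bennett [3] gives the survival-function identity used in Lemma 1 and solves the problem for finite outputs under identification loss. Neither work determines the noise-search optimum or its behavior over several steps.

**Step lower bounds.** The cosine contraction for $K=1$ is known and is recorded in [4]. Xun and Price [10] prove a $\widetilde\Omega(\sqrt d)$ query bound for arbitrary samplers given approximate ordinary scores. That result does not apply to exact minimizers of (1), which are different functions.

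**Selection and coupling.** Bounding selection bias by entropy is standard [11], and Zhang [12] applies it to minibatch couplings. Such bounds are averages over training inputs, whereas Lemma 4 holds at every input. The first identity in Lemma 2 is Lloyd's centroid condition. The existence argument in Lemma 1 is the usual one for Young measures.

## B Additional Theory

**Overview.** Section B.1 derives optimality conditions. Section B.2 bounds the optimum everywhere, which yields the lower bound in B.3. Section B.4 refines the bound to a formula, and B.5 follows that formula along the sampler.

**Setup.** Let $K\ge2$. We use four standard facts.

- **(F1)** If $V$ is subgaussian with variance proxy $v$, then $|\mathbb E[V\mid H]-\mathbb EV|\le\sqrt{2v\log(1/\mathbb P(H))}$ for every event $H$ of positive probability.
- **(F2)** Under a density proportional to the standard Gaussian times a log-concave function, unit linear functionals are subgaussian with variance proxy 1 [13].
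- **(F3)** If an event determined by a standard Gaussian $N$ and independent randomness has probability at least $\Phi(-x)$, it has probability at least $\Phi(-x-|v|)$ after $N$ is replaced by $N+v$. This follows from the Neyman–Pearson lemma.
- **(F4)** If a $\chi_k^2$ variable $V$ and a standard normal $\eta$ are coupled by quantiles, then $|V-k-\sqrt{2k}\,\eta|\le C(1+\eta^2)$ whenever $|\eta|\le c\sqrt k$. This is the Komlós–Major–Tusnády quantile inequality [14].

Write $\mathbb P_y,\mathbb E_y$ for conditioning on $Y_1=y$, and write $U=U_1$. Under $\mathbb P_y$,
$$U=\beta\mu+N,\qquad X=\alpha y+\beta U,$$
where $N$ is standard Gaussian and independent of $\mu$. The conditional law of $\mu$ depends only on $y^\parallel$.

### B.1 Optimal Models

**Lemma 1 (Existence, optimality and symmetry).**

*(a) The loss (1) has a minimizer, and deterministic predictors have the same infimum.*

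*(b) For any minimizer $h$, each $Q_y$ attains its minimum, and $h(Y)$ minimizes $Q_Y$ almost surely.*

*(c) Let $\bar h(y)=O^{-1}h(Oy)$, where $O$ is a fresh uniformly random orthogonal map of $\mathbb R^d$. Replacing a minimizer $h$ by $\bar h$ does not change the law of $M$ given $X$, almost everywhere.*

*Proof.* (a) Add a point $\infty$ to the output space. Along a minimizing sequence, the laws of $(Y,h(Y))$ have a weakly convergent subsequence. Conditioning on $X=x$ multiplies these laws by a fixed bounded continuous function of $y$. Hence the conditional law of the best loss also converges. By Fatou's lemma the limit is optimal, and replacing the output $\infty$ by $0$ cannot increase its loss.

Next, replace outputs of norm greater than $n$ by $0$. The losses converge as $n\to\infty$, being dominated by the original best loss plus $\max_i|U_i|^2$. For a bounded predictor, partition the inputs into small cubes. On each cube choose a deterministic map with the same output law, which is possible because $Y$ has no atoms. As the cubes shrink, the joint laws converge weakly. The losses are uniformly integrable, so their expectations converge.

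(b) The function $Q_y$ is continuous, and $\liminf_{|a|\to\infty}Q_y(a)\ge\mathbb E_yM\ge Q_y(0)$. So its minimum is attained.

Fix a rational vector $a'$. Whenever $Q_y(a')<Q_y(h(y))$, replace the output by $a'$ with probability $\varepsilon$. The new loss is a polynomial in $\varepsilon$. Its coefficients are finite, since the best loss increases by at most $\max_i|U_i-a'|^2$. Its derivative at zero is
$$-K\,\mathbb E\big(Q_Y(h(Y))-Q_Y(a')\big)_+ .$$
This must vanish for every $a'$, which proves the claim.

(c) Let $\pi_x(r)$ be the probability that one candidate's loss exceeds $r$, given $X=x$. Then $\mathcal L(h)=\mathbb E\int_0^\infty\pi_X(r)^K\,dr$. Passing to $\bar h$ replaces $\pi_x$ by $\int\pi_{Ox}\,dO$. The law of $X$ is invariant under $O$, and the $K$th power is strictly convex. Jensen's inequality would therefore strictly lower the loss unless the two functions agreed almost everywhere. ∎

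Under each $\mathbb P_y$, the variable $X$ has a density. So (c) gives $Q_{Oy}(Oa)=Q_y(a)$ for every $y$, and $\bar h$ is an optimal model with the same functions $Q_y$. From now on the competitors $i\ge2$ use $\bar h$, and $a$ denotes any minimizer of $Q_y$.

**Lemma 2 (Winning probability).** *Let $W=\{|U-a|^2\le M\}$ and $w=\mathbb P_y(W)$. Then*
$$\mathbb E_y[U-a;W]=0,\qquad w\le e^{-(|a|-R)_+^2/2},$$
*and every vector $a_0$ satisfies*
$$\mathbb P_y\big(M\ge|U-a_0|^2+1\big)\le w\,(1+|a-a_0|^2).$$

*Proof.* Splitting over $W$ and its complement gives
$$0\le Q_y(a_0)-Q_y(a)\le\mathbb E_y\big[|U-a_0|^2-|U-a|^2;W\big]-\mathbb E_y\big[(M-|U-a_0|^2)_+;W^c\big].$$
The first expectation is thus nonnegative for all $a_0$. This forces $\mathbb E_y[U-a;W]=0$, so that expectation equals $w|a-a_0|^2$. Markov's inequality on $W^c$ now gives the last claim.

If $w>0$, then $a=\mathbb E_y[\beta\mu+N\mid W]$. Fact (F1) gives $|a|\le R+\sqrt{2\log(1/w)}$. ∎

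### B.2 A Bound at Every Input

Fix $y$, write $\xi=\xi(y)$, and fix a unit vector $e\in\mathbb R^d$ orthogonal to $\hat y$. Define:

- $\zeta=\langle N,\hat y\rangle$ and $\zeta'=\langle N,e\rangle$;
- $\eta$, the normal variable coupled by (F4) to $|N^\perp|^2-\zeta^2-\zeta'^2$;
- for $i\ge2$, $\zeta_i=\langle Z_i^\perp,X^\perp\rangle/|X^\perp|$, and $\eta_i$ coupled to $|Z_i^\perp|^2-\zeta_i^2$.

Under $\mathbb P_y$ these are independent standard normals, independent of $(\mu,N^\parallel)$. Put $r=\alpha\sqrt{1+\beta^2}$. Expanding gives $q^2+r^2=\nu^2$ and $4\beta^2+2\alpha^2=\sigma^2$. Therefore
$$B=\frac{q\zeta-r\eta}\nu,\qquad\Gamma_i=\frac{2\beta\zeta_i-\sqrt2\,\alpha\eta_i}\sigma\quad(i\ge2)$$
are also independent standard normals.

By symmetry, $\bar h(Y_i)^\perp$ lies in the span of $\hat Y_i$ and a unit vector $\omega_i\in\mathbb R^d$. Given $X$ and the noises, $\omega_i$ is uniform among the unit vectors orthogonal to $\hat Y_i$. Let $\mathcal G(s)$ be the event that, for every $i\ge2$,
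$$|\zeta_i|\le s,\qquad|\eta_i|\le s,\qquad|\langle U_i,\omega_i\rangle|\le s\,|U_i^\perp|/\sqrt d .$$
Gaussian and spherical tail bounds give $\mathbb P_y(\mathcal G(s)\mid\mu,N)\ge1-6Ke^{-s^2/4}$.

**Lemma 3 (Expansion of the losses).** *Let $1\le s\le\tau\le c\sqrt d$. Suppose $\mathcal G(s)$ holds and $|\xi|,|\zeta|,|\zeta'|,|\eta|\le\tau$. Then for each $i\ge2$ we have $|\xi(Y_i)|\le C\tau$ and*
$$|U_i^\perp|^2-|N^\perp|^2=\alpha\big[\sigma\sqrt d\,(p\xi+\nu B-\Gamma_i)+O(\tau^2)\big], \tag{3}$$
$$|\langle U_i,\hat Y_i\rangle|+|\langle U_i,\omega_i\rangle|\le C(\alpha\tau+s). \tag{4}$$

*Proof.* Work in $\mathbb R^d$ and omit the superscripts. Substituting $X=\alpha y+\beta N$ into $U_i=\beta X-\alpha Z_i$ shows that $|U_i|^2-|N|^2$ equals $\alpha$ times
$$\alpha\beta^2(|y|^2-d)+2\beta^3\langle y,N\rangle-\alpha(1+\beta^2)(|N|^2-d)-2\beta\langle X,Z_i\rangle+\alpha(|Z_i|^2-d).$$
By (F4), up to errors $O(\tau^2)$,
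$$|y|^2-d=2\sqrt d\,\xi,\quad\langle y,N\rangle=\sqrt d\,\zeta,\quad|N|^2-d=\sqrt{2d}\,\eta,\quad|Z_i|^2-d=\sqrt{2d}\,\eta_i .$$
It follows that $|X|=\sqrt d+O(\tau)$, and hence $\langle X,Z_i\rangle=\sqrt d\,\zeta_i+O(\tau^2)$. This proves (3).

The same estimates give $|Y_i|,|U_i|=\sqrt d+O(\tau)$ and
$$\langle U_i,Y_i\rangle=\alpha\beta(|X|^2-|Z_i|^2)+(\beta^2-\alpha^2)|X|\zeta_i=O\big(\sqrt d(\alpha\tau+s)\big).$$
Together with the definition of $\mathcal G(s)$, this proves (4). ∎

**Lemma 4 (Global bound).** *There are constants $c_0,C_0$ such that, for every $y$ and every real $u$ with $\kappa+|u|\le c_0\sqrt d$,*
$$|h_K(y)|\le\tan\theta\,|\xi(y)-u|+C_0(\kappa+|u|).$$

The exact coefficient $\tan\theta$ is what will let us handle large steps.

*Proof.* Put $\ell=\kappa+|u|$ and $\tau=C'\ell$, with $C'$ to be chosen.

First suppose $\xi(y)=u$. Consider the intersection of $\mathcal G(4\kappa)$ with the event
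$$\zeta\in[\tau,2\tau],\qquad-\eta\in[\tau,2\tau],\qquad|\zeta'|\le1,\qquad|N^\parallel|\le1 .$$
Since $\mathcal G(4\kappa)$ has conditional probability at least $1/2$, the intersection has probability at least $\Phi(-C''\ell)$ for some $C''\ge C'$.

On this event, apply Lemma 3 with parameters $4\kappa$ and $2\tau$. A competitor's prediction can cancel only the components of $U_i^\perp$ along $\hat Y_i$ and $\omega_i$. By (4), its loss is at least $|U_i^\perp|^2-C(\alpha^2\tau^2+\kappa^2)$, however large the prediction is.

Since $q+r\ge\nu>0.9$, we have $p\xi+\nu B-\Gamma_i\ge\tau/2$ when $C'$ is large. Also $|U-\tau\hat y|^2\le(R+1)^2+|N^\perp|^2-\tau^2$. Thus (3) gives
$$M-|U-\tau\hat y|^2\ge\alpha\big(\tfrac12\sqrt d\,\tau-C\tau^2\big)+\tau^2-C\kappa^2-(R+1)^2\ge1,$$
where we first choose $C'$ large and then $c_0$ small.

Now let $y$ be arbitrary. Set $y'=y+(u-\xi(y))\hat y$ and $v=\tan\theta\,(\xi(y)-u)\hat y$. Then $\xi(y')=u$ and
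$$\alpha y+\beta U=\alpha y'+\beta(U+v).$$
The law of $U$ is the same under $\mathbb P_y$ and $\mathbb P_{y'}$. Apply (F3) to the bound just proved at $y'$. With $a_0=\tau\hat y-v$ and $z=|v|+C''\ell+1$, we get
$$\mathbb P_y\big(M\ge|U-a_0|^2+1\big)\ge\Phi(1-z)\ge ce^{-z^2/2}.$$

Let $x=|a|-R$. If $x<z$ we are done. Otherwise $|a_0|\le z\le x$, so Lemma 2 gives $ce^{-z^2/2}\le Cx^2e^{-x^2/2}$. Hence $x(x-z)\le x^2-z^2\le Cx$, and $x\le z+C$. ∎

### B.3 The Lower Bound

Write $\xi_j=\xi(y_j)$, and measure the contraction of the grid by
$$\lambda_j=\sqrt d\,(1-\cos\delta_j),\qquad\Lambda=\sum_j\lambda_j .$$
On $[0,\pi/2]$ we have $4\delta^2/\pi^2\le1-\cos\delta\le2\delta/\pi$. By Cauchy–Schwarz, $\sqrt d/T\le\Lambda\le\sqrt d$.

**Proposition 5 (Lost radius is not recovered).** *Let $\xi_0^+=\max(\xi_0,0)$. If $\kappa+\xi_0^+\le c\sqrt d$, then on every grid*
$$\xi_T\le C(\kappa+\xi_0^+)-c\Lambda .$$

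*Proof.* Suppose $\xi_j\le u$ and $\kappa+|u|\le c_0\sqrt d$. Since $\theta_j+\delta_j\le\pi/2$, we have $\sin\delta_j\tan\theta_j\le\cos\delta_j$. Lemma 4 and (2) give
$$|y_{j+1}^\perp|\le\cos\delta_j(\sqrt d+\xi_j)+\cos\delta_j(u-\xi_j)+C_0\delta_j(\kappa+|u|).$$
The terms in $\xi_j$ cancel. With $C_1=C_0+1$, we obtain
$$\xi_{j+1}\le u-\lambda_j+C_1\delta_j(\kappa+|u|). \tag{5}$$

For a small constant $\varepsilon$, define
$$P_j=(\kappa+\xi_0^+)e^{C_1\theta_j},\qquad n_j=\varepsilon e^{-C_1\theta_j}\sum_{i<j}\lambda_i,\qquad u_j=P_j-\kappa-n_j .$$
Then $\kappa+|u_j|\le P_j+n_j\le c_0\sqrt d$, and $P_{j+1}\ge(1+C_1\delta_j)P_j$. Using $e^{-x}\le1-x+x^2/2$ for $x\ge0$, and $n_j\le\varepsilon\sqrt d$, we also have
$$n_{j+1}\le(1-C_1\delta_j)n_j+\varepsilon(1+2C_1^2)\lambda_j\le(1-C_1\delta_j)n_j+\lambda_j .$$
Therefore $u_{j+1}\ge u_j-\lambda_j+C_1\delta_j(P_j+n_j)$. Since $\xi_0\le u_0$, induction with (5) gives $\xi_T\le u_T$. ∎

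*Proof of Theorem 2.* Choose a small constant $c'$. If the constant in the hypothesis is small enough, then $\kappa\le c'\sqrt d/T$. On the event $\xi_0\le c'\sqrt d/T$, Proposition 5 gives $\xi_T\le-c''\sqrt d/T$.

This event, and the event $\xi(X)\ge-c''\sqrt d/(2T)$, each fail with probability at most $2e^{-cd/T^2}$. That proves the TV bound. Shrinking the constant in the hypothesis makes both events hold with probability at least $1/2$ under any coupling. Since $\xi$ is 1-Lipschitz, the $W_2$ bound follows. ∎

### B.4 The Formula for the Optimum

Let $\Gamma=\max_{i\ge2}\Gamma_i$ and $H(u)=\{u+\nu B\ge\Gamma\}$, so that $\mathbb P(H(u))=\Psi(u)$.

**Lemma 6 (The scalar problem).**

*(a) We have $\psi(u)=\mathbb E[B\mid H(u)]/\nu$, which is positive and strictly increasing in $K$. Moreover,*
$$-\nu^{-2}\le\psi'\le0,\qquad\Psi(u)\ge e^{-C(\kappa+|u|)^2},\qquad\psi(u)\le C(\kappa+|u|).$$

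*(b) Let $K\to\infty$ and $\kappa'=\Phi^{-1}(1-1/K)\sim\kappa$. For any fixed $C'$, uniformly in $\theta$ and $u\in[-C'\kappa,\,0.95\kappa]$,*
$$\psi(u)=(\kappa'-u)/\nu^2+o(1).$$

*Proof.* (a) Differentiating the Gaussian convolution that defines $\Psi$ gives the formula for $\psi$, and also $\psi'=(\operatorname{Var}(B\mid H(u))-1)/\nu^2$.

Given $H(u)$, the density of $B$ is proportional to the Gaussian times $\Phi(u+\nu B)^{K-1}$. Its variance is at most 1 by (F2). Each factor $\Phi(u+\nu B)$ is strictly increasing in $B$, so each strictly raises the mean.

Finally, $\mathbb P(\Gamma\le\kappa)\ge1/2$ gives $\Psi(u)\ge\frac12\Phi(-(\kappa+|u|)/\nu)$. Fact (F1) then bounds $\psi$.

(b) Fix $\varepsilon>0$. Shifting the normal density gives
$$\mathbb P(\Gamma\le\kappa'-\varepsilon)\le\exp\big(-\tfrac12e^{\varepsilon\kappa'-\varepsilon^2/2}\big),\qquad\mathbb P(\Gamma>\kappa'+\varepsilon)\le e^{-\varepsilon\kappa'}.$$
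The first probability is $o(\Psi(u))$ by (a). The second can only decrease on conditioning on $H(u)$. Thus $\Gamma-\kappa'\to0$ in conditional probability.

Given $\Gamma$ and $H(u)$, the variable $B$ is a normal conditioned to exceed $(\Gamma-u)/\nu$. This level tends to infinity, so the overshoot tends to zero. Hence $B-(\kappa'-u)/\nu\to0$ in conditional probability. Its conditional variance is at most 1, so its conditional mean also tends to zero. ∎

*Proof of Theorem 1.* By Lemma 4 with $u=\xi$ and by Lemma 6, the left side is at most $C\ell$. It remains to prove the second bound in the minimum.

Choose $e$ so that $a$ lies in $\mathbb R^m\oplus\operatorname{span}(\hat y,e)$, and let $\Pi$ project onto this space. Put $s=C_2\ell$. Let $\mathcal G$ be the event that $\mathcal G(s)$ holds and that $|\zeta|,|\zeta'|,|\eta|,|N^\parallel|$ and all $|Z_i^\parallel|$ with $i\ge2$ are at most $s$. Then $\mathbb P_y(\mathcal G^c)\le CKe^{-s^2/4}$.

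*Locating the winning event.* On $\mathcal G$ we have $|U_i^\parallel|\le Cs$, and Lemmas 3 and 4 give $|\bar h(Y_i)|\le Cs$. By (4), competitor $i$ has loss $|U_i^\perp|^2+O(s^2)$. Likewise $|U-a|^2=|N^\perp|^2+O(s^2)$. By (3),
$$M-|U-a|^2=\alpha\sigma\sqrt d\,(p\xi+\nu B-\Gamma)+O(s^2).$$
So with $\epsilon=Cs^2/(\alpha\sqrt d)$ and $H_\pm=H(p\xi\pm\epsilon)$,
$$H_-\cap\mathcal G\subset W,\qquad W\cap\mathcal G\subset H_+ .$$

If $\epsilon>\ell$, the bound $C\ell$ already proves the theorem. Otherwise $\mathbb P_y(H_-)\ge e^{-C_3\ell^2}$, with $C_3$ independent of $C_2$. Since $\ell^2\ge\log(Kd)$, we can fix $C_2$ so that $\mathbb P_y(\mathcal G^c)\le d^{-2}\,\mathbb P_y(H_-)^2$.

Set $W'=W\cap H_+$. Then $\mathbb P_y(W')\ge(1-d^{-2})\mathbb P_y(H_-)$. Integrating the bound on $\psi$ gives
$$\log\frac{\mathbb P_y(H_+)}{\mathbb P_y(W')}\le C\epsilon\ell+2d^{-2}. \tag{6}$$

*Comparing conditional means.* We have $\mathbb E_y[\Pi U-a;W]=0$ and $W\setminus W'\subset\mathcal G^c$. By Cauchy–Schwarz,
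$$\big|\mathbb E_y[\Pi U\mid W']-a\big|\le C\ell\,\frac{\mathbb P_y(\mathcal G^c)^{1/2}}{\mathbb P_y(W')}\le\frac{C\ell}d .$$

Given $H_+$, the vector $(N^\parallel,\zeta,\zeta',\eta)$ satisfies the hypothesis of (F2) and is independent of the bounded vector $\mu$. Unit linear functionals of $\Pi U$ therefore have variance proxy $1+R^2$. By (F1) and (6),
$$\big|\mathbb E_y[\Pi U\mid W']-\mathbb E_y[\Pi U\mid H_+]\big|\le C\big(\sqrt{\epsilon\ell}+1/d\big).$$

Finally, $\mathbb E[\zeta\mid B]=qB/\nu$, so
$$\mathbb E_y[\Pi U\mid H_+]=h_1(y)+q\psi(p\xi+\epsilon)\hat y=h_1(y)+b_K(\theta,\xi)\hat y+O(\epsilon).$$
Since $\epsilon\le\ell$, the three errors sum to at most $C\ell^{3/2}(\alpha\sqrt d)^{-1/2}$. ∎

### B.5 Composition Across Steps

The posterior of $\mu$ is its prior tilted by $\exp(\alpha\langle y,\mu\rangle-\alpha^2|\mu|^2/2)$. Hence $h_1$ is bounded by $R$ and is $R^2$-Lipschitz in $y$, and $|\partial_\theta h_1|\le C(1+|y^\parallel|)$.

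Let $F_\theta$ be the flow of $h_1$ on $\mathbb R^m$. Since $dY/d\theta=U$, this flow carries the noise law to the data law [5]. So $X^*=(F_{\pi/2}(y_0^\parallel),y_0^\perp)$ is an exact data sample. Define
$$x_0=\xi_0,\qquad x_{j+1}=x_j+\delta_j\,b_K(\theta_j,x_j)-\lambda_j. \tag{7}$$

**Proposition 7 (The sampler follows a scalar recursion).** *Let $L=\kappa+\sqrt{\log d}+\Lambda+|\xi_0|+|y_0^\parallel|$. If $L\le c\sqrt d$, then*
$$\big|y_T-X^*-(x_T-\xi_0)\hat y_0\big|\le CL^{3/2}d^{-1/4}.$$

*Proof.* While $\kappa+|\xi_j|\le c_0\sqrt d$, Lemma 4 gives $|\xi_{j+1}|\le|\xi_j|+\lambda_j+C\delta_j(\kappa+|\xi_j|)$. By induction $|\xi_j|\le CL$ for all $j$, and then $|y_j^\parallel|\le CL$. Lemma 6 gives $|x_j|\le CL$ in the same way. Since $\lambda_j\le L$, the largest step satisfies $\delta_{\max}\le CL^{1/2}d^{-1/4}$.

Let $g(y)=h_1(y)+b_K(\theta,\xi(y))\hat y$. This field is $C$-Lipschitz on $\{|\xi|\le CL\}$. The bound of Theorem 1 decreases with $\theta$, so
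$$\sum_j\delta_j|h_K(y_j)-g(y_j)|\le CL\Big(\delta_{\max}+\int_0^{\pi/2}\Big(\frac L{\sqrt d\sin\theta}\Big)^{1/2}d\theta\Big)\le CL^{3/2}d^{-1/4}.$$

By Taylor's theorem, the points $(F_{\theta_j}(y_0^\parallel),0)+(\sqrt d+x_j)\hat y_0$ satisfy (2) with the field $g$, up to $CL\delta_j^2$ per step. These residuals sum to at most $CL\delta_{\max}$. Both sequences start at $y_0$, so the discrete Gronwall inequality completes the proof. ∎

*Proof of Theorem 3.* If $\Lambda/\kappa\to\infty$, Proposition 5 gives $\mathrm{TV}\to1$ and $W_2/\kappa\to\infty$. By passing to subsequences, it suffices to study grids with $\Lambda=O(\kappa)$. Their largest step tends to zero.

*Linearizing the recursion.* Fix the value of $\xi_0$. Since $b_K\ge0$, we have $x_j\ge-O(\kappa)$. For $x\ge0$, Lemma 6 gives
$$b_K(\theta,x)\le b_K(\theta,0)\le(8/7+o(1))\kappa .$$
Any single step raises $x_j$ by only $o(\kappa)$. Hence $x_j\le(4\pi/7+o(1))\kappa<1.9\kappa$, and so $px_j\le0.95\kappa$.

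Lemma 6(b) thus applies along the whole recursion, which is affine up to an error $o(\delta_j)$ in each step. Writing $\gamma=pq/\nu^2$, we obtain
$$x_T=\rho(0)\xi_0+S+o(1),\qquad S=\sum_j\Big(\delta_j\kappa'\frac{q}{\nu^2}(\theta_j)-\lambda_j\Big)\prod_{i>j}\big(1-\delta_i\gamma(\theta_i)\big).$$
The map $\xi_0\mapsto x_T$ is uniformly Lipschitz, and $\xi_0$ has uniformly subgaussian tails. So the $o(1)$ also holds in $L^2$ for random $\xi_0$.

The number $S$ is deterministic and depends continuously on the grid. Riemann sums give
$$S=A\kappa-\frac{\sqrt d}2\sum_j\rho(\theta_j)\delta_j^2+o(\kappa). \tag{8}$$

*Returning to the sampler.* Put $\Delta=(\log Kd)^{3/4}d^{-1/4}$. Then $\Delta=o(\kappa)$, and $\Delta\to0$ if $\log K=o(d^{1/3})$. By Proposition 7,
$$y_T=X^*+\big(S-(1-\rho(0))\xi_0\big)\hat y_0+O(\Delta)+o(1) \tag{9}$$
in probability.

If $T=O(\sqrt d)$, then (9) also holds in $L^2$. Indeed, the hypothesis of Proposition 7 fails with probability at most $Ce^{-cd}$. Lemma 4 with $u=0$ always gives $|y_{j+1}|\le2|y_j|+C\sqrt d$, so $|y_T|\le2^T(|y_0|+C\sqrt d)$. The exceptional event therefore contributes $o(1)$.

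*Part (a).* Cauchy–Schwarz gives $\sum_j\rho(\theta_j)\delta_j^2\ge(I^2+o(1))/T$. For $T\le(1-\varepsilon)T_*$, equation (8) then gives $S\le-(\varepsilon A+o(1))\kappa$. By (9), $\xi_T=S+o(\kappa)$ in probability, while $\xi(X)$ is bounded in probability. Both claims follow.

*Part (b).* Consider grids that divide $\int\sqrt\rho$ into $T$ equal parts. They attain the Cauchy–Schwarz bound asymptotically. For large $d$, they have $S>0$ when $T=\lceil(1+\varepsilon)T_*\rceil$, and $S<0$ when $T=\lfloor(1-\varepsilon)T_*\rfloor$.

Pad the shorter grid with steps of length zero, and interpolate linearly between the two grids. Convexity of $1-\cos\delta$ keeps $\Lambda=O(\kappa)$. By continuity, some intermediate grid has $S=0$. Let $\varepsilon\to0$ slowly. The $L^2$ form of (9) gives
$$W_2\le w_*+O(\Delta)+o(1)=o(\kappa).$$

*Part (c).* Now $\Delta\to0$, so the last display gives the upper bound. For the lower bound, take any grids with $\Lambda=O(\kappa)$. Along a subsequence with $|S|\to\infty$, equation (9) gives $W_2\to\infty$. Along a subsequence with $S\to S_\infty$, the variable $\xi_T$ converges in law to $\mathcal N(S_\infty,\rho(0)^2/2)$. This law is at $W_2$ distance at least $w_*$ from $\mathcal N(0,1/2)$. Since $\xi$ is 1-Lipschitz and $W_2$ is lower semicontinuous, $\liminf W_2\ge w_*$. ∎

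*Proof of Theorem 4.* We have $d\theta/dt=1+\sin2\theta$. As $T\to\infty$, this gives $\delta_j\sim(1+\sin2\theta_j)/T$ uniformly in $j$.

(a) Either side of the equivalence implies $\Lambda=O(\kappa)$; for the left side, use Proposition 5. Then (8) reads $S=A\kappa-J\sqrt d/T+o(\kappa)$. If $W_2=o(\kappa)$, equation (9) forces $S=o(\kappa)$, which determines $T$. The converse follows from the $L^2$ form of (9).

(b) Here $\Lambda=O(1)$ and $\lambda_j\sim\delta_j(1+\sin2\theta_j)/(2u)$. So (7) is a consistent Euler scheme for the stated Lipschitz equation, and Proposition 7 gives the convergence.

By comparison of solutions and Lemma 6(a), $\mathbb E\,x(\pi/2)$ is continuous and strictly increasing in $u$, and strictly increasing in $K$. It is positive for large $u$, because $b_K>0$ for $\theta<\pi/2$. It tends to $-\infty$ as $u\to0$, because $b_K$ is Lipschitz in $x$. It therefore has a unique zero $u_K$, and this zero strictly decreases with $K$. ∎
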